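# Asymptotic Solution of a Cheap Control Game with Non-Differentiable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-sum linear-quadratic game in which the minimizer's control has weight $\varepsilon^2$ is studied for merely continuous coefficients. Solvability of its Riccati equation for small $\varepsilon$ is characterized. If even one fast coordinate is unpenalized, then for a generic continuous coupling of it to the slow state, the value tends to zero against any opponent. When the coupling has full column rank and the other state weights are positive definite, a filtered reduced Riccati equation, matched to a short terminal layer, solves the game with vanishing relative error. For a fractional Brownian coupling, the leading term of the value is computed.

## 1. Introduction

The subject of this paper is the finite-horizon zero-sum differential game formulated by Glizer and Turetsky (2026). It has three features: (i) the minimizer's control carries the small weight $\varepsilon^2$; (ii) some coordinates of the fast state are absent from the cost; (iii) the coefficients are continuous in time. Glizer and Turetsky solve the game asymptotically under two further structural assumptions. The coefficients are continuously differentiable, and the matrix $a(t)$ that couples the unpenalized fast coordinates to the slow state vanishes identically. We ask what happens without these assumptions.

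Cheap control is a standard tool for singular problems and for finding the best achievable performance of a system. Its asymptotic theory was developed for constant or differentiable coefficients. See O'Malley and Jameson (1975, 1977) and Saberi and Sannuti (1987) for regulators, and Petersen (1986), Shinar et al. (2014) and Glizer and Kelis (2022) for games. In the time-invariant regulator, the cost can tend to zero for all initial states only if there are at least as many controls as independent penalized outputs (Kwakernaak and Sivan, 1972).

We show that differentiability affects the answer itself. The results are as follows.

1. For all continuous data, we give a necessary and sufficient condition for solvability of the Riccati equation at small $\varepsilon$, and we find the limit of the value (Theorem 3.2).
2. For a generic continuous $a$, this condition holds and the value tends to zero. One unpenalized coordinate suffices, whatever the dimension of the slow state and the strength of the maximizer (Theorem 3.4).
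3. Suppose that $a$ has full column rank and the remaining state weights are positive definite. For every such game that is solvable, we construct an asymptotic solution of the Riccati equation and an approximate saddle point, with *relative* errors tending to zero (Theorems 4.5 and 5.1). The original equation is retained only on a terminal interval of length $O(\sqrt\varepsilon\ln^2\varepsilon)$. Elsewhere it is replaced by a reduced equation with a new control term, obtained by passing $a$ through a Butterworth filter whose bandwidth is of order $\varepsilon^{-1/2}$.
4. Let the state weights be as in item 3, with the slow weight Lipschitz. Let $a$ be a Lipschitz function plus a fractional Brownian matrix of Hurst index $H$, with $a(0)$ of full column rank. Then the value divided by $\varepsilon^{(1-H)/2}$ converges almost surely to an explicit deterministic limit (Theorem 6.1).

The closest phenomenon known to us is the degeneracy of pathwise control problems in which the control multiplies the differential of a rough path (Diehl et al., 2017; Allan and Cohen, 2020). In our game the dynamics is an ordinary differential equation with bounded coefficients, and we determine how fast the degeneration occurs. Definition 3.3 is related in spirit to the roughness condition of Hairer and Pillai (2013), and the example of Section 6.2 is related to vibrational control (Meerkov, 1980).

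Several of our tools are classical. Section 3 uses the Hilbert space approach to linear-quadratic games (see Bernhard, 1979; Turetsky et al., 2014). Section 4 uses the Butterworth form of the cheap regulator (Kwakernaak and Sivan, 1972) and a change of variables modeled on those of Goh (1966) and Chang (1972).

The following notation is used: (I) $|\cdot|$ is the Euclidean norm of a vector, and $|v|_G^2=v^TGv$; (II) $\|\cdot\|$ is an operator norm or a Hilbert space norm; (III) inequalities between symmetric matrices are inequalities of quadratic forms; (IV) ${\rm col}$ and ${\rm diag}$ denote block columns and block-diagonal matrices; (V) $W^{1,2}$ is the space of absolutely continuous functions with square integrable derivative.

## 2. Problem Statement

### 2.1 Game Formulation

The slow state $x\in\mathbb R^n$ and the fast state $y\in\mathbb R^m$ satisfy, on $[0,t_f]$,
$$
\begin{aligned}
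\dot x&=A_1x+A_2y+C_1v,& x(0)&=x_0,\\
\dot y&=A_3x+A_4y+u+C_2v,& y(0)&=y_0.
\end{aligned}\tag{1}
$$
The control $u\in\mathbb R^m$ minimizes, and the control $v\in\mathbb R^l$ maximizes,
$$
J(u,v)=x^T(t_f)F_1x(t_f)+\int_0^{t_f}\big(x^TD_1x+y^TD_2y+\varepsilon^2|u|^2-|v|_G^2\big)dt.\tag{2}
$$
All coefficients are continuous in $t$, with $F_1,D_1(t),D_2(t)\ge0$ and $G(t)>0$. Both players know the current state and know the coefficients on all of $[0,t_f]$. Following Glizer and Turetsky (2026), we call (1)–(2) the Cheap Control Differential Game (CCDG).

### 2.2 Main Definitions

Put $z={\rm col}(x,y)$ and write (1) as $\dot z=Az+Bu+Cv$, $z(0)=z_0$. Let $D={\rm diag}(D_1,D_2)$ and $F={\rm diag}(F_1,0)$.

**Definition 2.1.** A pair of feedbacks $u(z,t)$, $v(z,t)$, measurable in $t$ and locally Lipschitz in $z$, is *admissible* if it generates a unique trajectory on $[0,t_f]$ with square integrable controls. The *guaranteed result* $J_u(u)$ is the supremum of $J(u,v)$ over all $v$ forming an admissible pair with $u$. The guaranteed result $J_v(v)$ is the corresponding infimum over $u$.

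**Definition 2.2.** The CCDG is *solvable* if the problem
$$
\dot K=-KA-A^TK+K(\varepsilon^{-2}BB^T-CG^{-1}C^T)K-D,\qquad K(t_f)=F,\tag{3}
$$
has a solution $K(t,\varepsilon)$ on $[0,t_f]$.

Let $J_s$ be the functional of the game started from the state $z$ at time $s$. If $K$ exists on $[s,t_f]$, put
$$
u^*=-\varepsilon^{-2}B^TKz,\qquad v^*=G^{-1}C^TKz.\tag{4}
$$
Completing the squares gives
$$
J_s(u,v)=z^TK(s,\varepsilon)z+\int_s^{t_f}\big(\varepsilon^2|u-u^*|^2-|v-v^*|_G^2\big)dt,\tag{5}
$$
where the feedbacks are evaluated along the trajectory. Thus a solvable CCDG has the saddle point (4) and the value $J_\varepsilon^*=z_0^TK(0,\varepsilon)z_0$.

### 2.3 Objectives of the Paper

Without differentiating the data, we aim: (I) to decide when the CCDG is solvable for small $\varepsilon$; (II) to approximate its value and its saddle point; (III) to determine how the value depends on the regularity of the coefficients.

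## 3. Solvability Condition of the CCDG

Consider the output $\big(D^{1/2}z(\cdot),F^{1/2}z(t_f)\big)$ of the game started at $s$. Extend it by zero to $[0,s)$ and regard it as an element of $L^2([0,t_f];\mathbb R^{n+m})\times\mathbb R^{n+m}$. It has the form $\mathcal E_sz+\mathcal T_su+\mathcal W_sv$. Equip the maximizer's controls with the norm $\|v\|^2=\int|v|_G^2dt$. Then
$$
J_s(u,v)=\|\mathcal E_sz+\mathcal T_su+\mathcal W_sv\|^2+\varepsilon^2\|u\|^2-\|v\|^2 .
$$
The operators $\mathcal T_s,\mathcal W_s$ are the Hilbert–Schmidt operators $\mathcal T_0,\mathcal W_0$ composed with restriction of the control to $[s,t_f]$. Hence they are compact and norm continuous in $s$. Put
$$
\Omega=\varepsilon(\varepsilon^2+\mathcal T_s\mathcal T_s^*)^{-1/2},\qquad \gamma(s,\varepsilon)=\|\Omega\mathcal W_s\|.
$$
Then $\min_uJ_s(u,v)=\|\Omega(\mathcal E_sz+\mathcal W_sv)\|^2-\|v\|^2$. The next lemma is standard. It holds for any terminal matrix $F\ge0$.

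**Lemma 3.1.** *The solution $K$ exists on $[s_0,t_f]$ if and only if $\gamma(s,\varepsilon)<1$ for all $s\in[s_0,t_f]$. In this case*
$$
K(s,\varepsilon)=\mathcal E_s^*\Omega\,(I-\Omega\mathcal W_s\mathcal W_s^*\Omega)^{-1}\Omega\,\mathcal E_s .\tag{6}
$$
*Both $\gamma$ and $K$ are nondecreasing in $\varepsilon$.*

*Proof.* Let $K$ exist on $[s,t_f]$. In (5) take $z=0$ and the feedback $u=u^*$. The Volterra map $v\mapsto v-v^*$ has a bounded inverse. So $\min_uJ_s$ is uniformly negative definite in $v$, which means $\gamma(s,\varepsilon)<1$.

For arbitrary $z$, (5) gives $\min_uJ_s(u,v)\le z^TKz$ for every $v$. It also shows that the time realizations $(\bar u,\bar v)$ of (4) form a stationary point of $J_s$. Since $J_s$ is convex in $u$, equality holds at $v=\bar v$. Hence $z^TKz=\max_v\min_uJ_s$, which yields (6) and the monotonicity of $K$. The monotonicity of $\gamma$ follows from that of $\Omega^2$.

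Conversely, if $\gamma<1$ on $[s_0,t_f]$, then its maximum there is below one. By (6), $K$ cannot blow up in this interval. ∎

Let $\mathcal C_s$ be the space of triples $\phi=(\phi_1,\phi_2,\phi_f)\in L^2([s,t_f];\mathbb R^n)\times L^2([s,t_f];\mathbb R^m)\times\mathbb R^n$ for which there is a function $p$ satisfying
$$
-\dot p=A_1^Tp+D_1^{1/2}\phi_1,\qquad p(t_f)=F_1^{1/2}\phi_f,\qquad A_2^Tp+D_2^{1/2}\phi_2=0\quad\text{a.e. on }[s,t_f].\tag{7}
$$
On this space define
$$
Q_s(\phi)=\|\phi\|^2-\int_s^{t_f}p^TC_1G^{-1}C_1^Tp\,dt .
$$

**Theorem 3.2.** *The CCDG is solvable for all sufficiently small $\varepsilon$ if and only if*
$$
Q_s(\phi)>0\quad\text{for all }s\in[0,t_f]\text{ and all }\phi\in\mathcal C_s\setminus\{0\}.\tag{8}
$$
*If (8) holds, then*
$$
\lim_{\varepsilon\to0}z^TK(s,\varepsilon)z=\max_{\phi\in\mathcal C_s}\big(2p^T(s)x-Q_s(\phi)\big).\tag{9}
$$

*Proof.* For an element $(\psi,\psi_f)$ of the output space, solve $-\dot\lambda=A^T\lambda+D^{1/2}\psi$, $\lambda(t_f)=F^{1/2}\psi_f$ on $[s,t_f]$. The adjoints $\mathcal E_s^*,\mathcal T_s^*,\mathcal W_s^*$ map this element to $\lambda(s)$, $B^T\lambda$ and $G^{-1}C^T\lambda$. It belongs to $\ker\mathcal T_s^*$ exactly when $\lambda={\rm col}(p,0)$. Thus $\ker\mathcal T_s^*$ is the orthogonal sum of $\mathcal C_s$ and a subspace annihilated by all three adjoints.

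As $\varepsilon\to0$, $\Omega$ converges strongly to the orthogonal projector $\Omega_0$ onto $\ker\mathcal T_s^*$. By compactness, $\Omega\mathcal W_s\to\Omega_0\mathcal W_s$ and $\Omega\mathcal E_s\to\Omega_0\mathcal E_s$ in norm. The norm of $\mathcal W_s^*\Omega_0$ is attained, so it is below one exactly when $Q_s$ is positive on $\mathcal C_s\setminus\{0\}$. With Lemma 3.1, this proves necessity.

If (8) holds, the open sets $\{s:\gamma(s,\varepsilon)<1\}$ grow as $\varepsilon$ decreases, and they cover $[0,t_f]$. One of them therefore equals $[0,t_f]$. This proves sufficiency. Passing to the limit in (6) gives (9). ∎

From now on we assume:

**A1.** $D_2={\rm diag}(\Lambda,0)$, where the zero block is $d\times d$ and $1\le d\le m$.

Accordingly, write $y={\rm col}(y_1,y_2)$ and $A_2=[\bar A_2,\,a]$, where $y_2\in\mathbb R^d$ and $a(t)$ is $n\times d$. The matrix $a$ is denoted by $\bar A_3$ in Glizer and Turetsky (2026). If $d=m$, the terms containing $y_1$ are omitted.

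**Definition 3.3.** The function $a$ is *irregular* if, on every subinterval of $[0,t_f]$, the only $p\in W^{1,2}$ with $a^Tp\equiv0$ is $p\equiv0$.

**Theorem 3.4.** *Let A1 hold.*

*(i) If $a$ is irregular, then for any choice of the other data the CCDG is solvable for small $\varepsilon$, and $K(s,\varepsilon)\to0$ for every $s<t_f$.*

*(ii) If $D_1(t)>0$ and $\Lambda(t)>0$ for all $t$, then the conclusion of (i) holds only for irregular $a$.*

*(iii) The irregular functions form a residual set in $C([0,t_f];\mathbb R^{n\times d})$. The same holds in the closure of the smooth functions in the Hölder norm of any order $\alpha<1$.*

*(iv) If $d<n$, no $a\in W^{1,2}$ is irregular.*

*Proof.* (i) The last equation in (7) implies $a^Tp\equiv0$. Hence $p\equiv0$ when $s<t_f$. So $Q_s(\phi)=\|\phi\|^2$ for every $s$, and Theorem 3.2 applies.

(ii) Let $a^Tp\equiv0$ on a subinterval, with $p\in W^{1,2}$ and $p(s)\ne0$ at an interior point $s$. Multiply $p$ by a smooth cutoff that equals one at $s$, and extend it by zero. Since $D_1$ and $\Lambda$ are invertible, (7) holds for some $\phi$ with $\phi_f=0$. Small multiples of $\phi$ show that the limit (9) is positive for $x=p(s)$.

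(iii) For an interval $I$ with rational endpoints and an integer $k$, let $\mathcal F_{I,k}$ be the set of $a$ admitting $p$ with
$$
a^Tp\equiv0\ \text{on } I,\qquad \|p\|_{L^2(I)}=1,\qquad \|\dot p\|_{L^2(I)}\le k .
$$
These sets cover all $a$ that are not irregular. They are closed, because bounded sequences in $W^{1,2}(I)$ have subsequences converging weakly and uniformly.

To see that they have empty interior, take a smooth $a_0$ and $\beta\in(\alpha,1)$, with $\alpha=0$ for the space $C$. Add $j^{-\beta}{\rm col}(\sin jt,\sin2jt,\dots,\sin njt)$ to the first column of $a_0$, and call the result $a_j$. Then $a_j\to a_0$. Suppose $a_j\in\mathcal F_{I,k}$ along a subsequence. We may assume that the corresponding $p_j$ converge uniformly to some $p\neq0$. The functions $\dot a_j^Tp_j=-a_j^T\dot p_j$ are bounded in $L^2(I)$. But the Riemann–Lebesgue lemma gives
$$
j^{2\beta-2}\|\dot a_j^Tp_j\|_{L^2(I)}^2\to\tfrac12\sum_{i=1}^n i^2\|p^{(i)}\|_{L^2(I)}^2>0,
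$$
where $p^{(i)}$ are the coordinates of $p$. This is a contradiction.

(iv) On some subinterval $a$ has constant rank. There the orthogonal projector onto $\ker a^T$ is nonzero and belongs to $W^{1,2}$. One of its columns serves as $p$. ∎

**Remark 1.** For generic $a$ the limit of the value is zero, so a useful approximation must have small relative error. The next section constructs one.

## 4. Asymptotic Solution of the Terminal-Value Problem (3)

In Sections 4 and 5 we also assume:

**A2.** For all $t\in[0,t_f]$: $D_1(t)>0$, $\Lambda(t)>0$ and ${\rm rank}\,a(t)=d$.

If $d<n$, A2 holds on an open dense subset of the continuous data satisfying A1, since the rank-deficient $n\times d$ matrices have codimension at least two. We do not assume that $a$ is irregular. In these two sections the terminal cost may be $z^T(t_f)Fz(t_f)$ with any $F\ge0$.

Let $\mu=\sqrt\varepsilon\le1/3$. Let $\omega$ be the largest oscillation of $A_2$, $D_1$ and $\Lambda$ over subintervals of length $\mu$. Put
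$$
\delta=\omega+\mu\ln^2\mu,\qquad t_1=t_f-\mu\ln^2\mu .\tag{10}
$$
Then $\mu\le\delta$. For fixed data, $\delta\to0$ as $\varepsilon\to0$.

Fix a number $\kappa$ that bounds $t_f$, $1/t_f$, the norms of all coefficients and of $F$, and the norms of the inverses of $D_1,\Lambda,G,a^Ta$. The constants $c$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\kappa$ and the dimensions. Throughout, $\delta$ is assumed to be below a threshold depending on the same quantities. In particular, the data may depend on $\varepsilon$.

### 4.1 Transformation of the Problem (3)

For a continuous function $Y$, let $\tilde Y(t)=\mu^{-1}\int_t^{t+\mu}Y(\min\{s,t_f\})\,ds$. We apply this to $a$, $D_1$, $\Lambda$ and $\Xi=\Lambda^{-1}\bar A_2^T$. In each case $\tilde Y-Y=O(\delta)$ and $\mu\,d\tilde Y/dt=O(\delta)$. Put
$$
R=(\tilde a^T\tilde D_1\tilde a)^{1/4},\qquad
\mathcal B=\begin{bmatrix}0&I_d\\-R^2&-\sqrt2R\end{bmatrix}.
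$$
The eigenvalues of $\mathcal B$ are $r\exp(\pm3\pi i/4)$, where $r$ runs over the eigenvalues of $R$. Thus $\mathcal B$ ranges over a compact set of Hurwitz matrices, and $\mu\dot{\mathcal B}=O(\delta)$. Let $\Phi(s,t)$ be the transition matrix of $\mu\dot\xi=\mathcal B\xi$. The Lyapunov function of the frozen system gives
$$
\|\Phi(s,t)\|\le c\exp\big(-(s-t)/(c\mu)\big),\qquad s\ge t.\tag{11}
$$

Define $n\times d$ matrices $b(t)$ and $\Theta(t)$ by the linear filter
$$
\begin{aligned}
\dot b&=A_1b-\Theta R^2,& b(t_f)&=a(t_f),\\
\varepsilon\dot\Theta&=\varepsilon A_1\Theta+b-a+\sqrt2\,\mu\,\Theta R,\qquad& \Theta(t_f)&=0 .
\end{aligned}\tag{12}
$$
For $A_1=0$ and constant $R$, this is a second-order Butterworth filter with input $a$ and output $b$, run backward in time.

**Lemma 4.1.** *On $[0,t_f]$, $\ \|b-a\|+\mu\|\Theta\|+\mu\|\dot b\|\le c\delta$.*

*Proof.* Fix $t$ and differentiate $[b(s)-a(t),\,-\mu\Theta(s)]\,\Phi(s,t)$ in $s$. By (12),
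$$
\begin{aligned}
[b(t)-a(t),\,-\mu\Theta(t)]={}&[a(t_f)-a(t),\,0]\,\Phi(t_f,t)\\
&-\int_t^{t_f}\Big[(A_1b)(s),\ \frac{a(s)-a(t)}{\mu}-\mu(A_1\Theta)(s)\Big]\Phi(s,t)\,ds .
\end{aligned}\tag{13}
$$
We have $\|a(s)-a(t)\|\le\delta(1+(s-t)/\mu)$. By (11), the maximum $\beta$ of $\|b-a\|+\mu\|\Theta\|$ satisfies $\beta\le c\delta+c\mu(1+\beta)$. Hence $\beta\le c\delta$. The bound on $\dot b$ follows from (12). ∎

In particular, $b$ has full column rank. Define
$$
N=(b^T\tilde D_1b)^{-1}b^T\tilde D_1,\quad \Pi=I_n-bN,\quad
\mathcal D=\Pi^T\tilde D_1\Pi,\quad \mathcal A=A_1-\Theta R^2N .
$$
Then $Nb=I_d$, $\mathcal Db=0$ and $\dot b=\mathcal Ab$. The matrix $N$ is bounded, while $\mu\dot N$ and $\mu\mathcal A$ are $O(\delta)$.

Along an arbitrary trajectory of (1), introduce
$$
\begin{gathered}
\zeta=x+\varepsilon\Theta y_2,\qquad w=N\zeta,\qquad \eta=\mu y_2,\\
{\rm col}(\nu_1,\nu_2)=\nu=\varepsilon\dot y,\qquad \sigma=\nu_2+R^2w+\sqrt2R\eta .
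\end{gathered}\tag{14}
$$
Errors will be measured by
$$
e=|x|^2+|y_1|^2+|\eta|^2+\varepsilon^2|u|^2+|v|^2,\qquad q=z^TDz+\varepsilon^2|u|^2+|v|_G^2 .
$$
We have $\zeta=x+O(\delta\sqrt e)$ and $\nu=\varepsilon u+O(\mu\sqrt e)$. Equations (1) and (12) give the exact relation
$$
\begin{aligned}
\dot\zeta&=A_1\zeta+\Theta(\nu_2+\sqrt2R\eta)+\bar A_2y_1+C_1v+by_2\\
&=\mathcal A\zeta+\Theta\sigma+\bar A_2y_1+C_1v+by_2 .
\end{aligned}\tag{15}
$$
Consequently,
$$
\mu\dot w=\eta+O(\delta\sqrt e),\qquad \mu\dot\eta=\nu_2,\qquad \varepsilon\dot y_1=\nu_1 .\tag{16}
$$

Although $\eta$ is absent from the cost, the cost controls it in the following sense.

**Lemma 4.2.** *For $s\le t$,*
$$
\int_s^te\le c\int_s^tq+c\mu|\eta(s)|^2 .
$$
*If $t-s\ge\mu$, the last term may be omitted.*

*Proof.* By A2, $e\le cq+|\eta|^2$ and $|w|+|\nu_2|\le c(\sqrt q+\delta\sqrt e)$. Let $I$ be an interval whose length lies in $[\mu,2\mu]$. Let $t'$ and $t''$ minimize $|w|$ over its first and last thirds. For any $\tau\in I$, (16) gives
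$$
w(t'')-w(t')=\frac{t''-t'}{\mu}\,\eta(\tau)+O\Big(\mu^{-1}\int_I(|\nu_2|+\delta\sqrt e)\Big).
$$
Thus $\max_I|\eta|\le c\mu^{-1}\int_I(\sqrt q+\delta\sqrt e)$, and so $\int_I|\eta|^2\le c\int_I(q+\delta^2e)$. Absorbing the last term yields $\int_Ie\le c\int_Iq$. Longer intervals are handled by subdivision.

If $t-s<\mu$, use instead $|\eta(\tau)|\le|\eta(s)|+\mu^{-1}\int_s^t|\nu_2|$ and absorb in the same way. ∎

### 4.2 Zero-Order Asymptotic Solution

Lemma 4.3 below shows that $K$ always exists on $[t_1,t_f]$. Let $K_{xx}$ be its upper left $n\times n$ block. On $[0,t_1]$ consider the reduced problem
$$
\begin{gathered}
\dot P=-P\mathcal A-\mathcal A^TP+P\mathcal SP-\mathcal D,\qquad P(t_1)=(\Pi^TK_{xx}\Pi)(t_1),\\
\mathcal S=\Theta\Theta^T+\bar A_2\Lambda^{-1}\bar A_2^T-C_1G^{-1}C_1^T .
\end{gathered}\tag{17}
$$
Wherever $P$ exists,
$$
P\ge0,\qquad Pb=0 .\tag{18}
$$
Indeed, (17) is a Lyapunov equation with coefficient $\mathcal A-\mathcal SP/2$ and nonnegative data. Also, $Pb$ vanishes at $t_1$ and satisfies $d(Pb)/dt=(P\mathcal S-\mathcal A^T)Pb$.

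Put $\rho=y_1+\tilde\Xi P\zeta$. The asymptotic solution is the symmetric matrix $K_0(t,\varepsilon)$ of the quadratic form
$$
\begin{gathered}
V(t,z)=z^TK_0(t,\varepsilon)z=\zeta^TP\zeta+V_2+\varepsilon\rho^T\tilde\Lambda^{1/2}\rho,\\
V_2=\mu\big(\sqrt2\,w^TR^3w+2w^TR^2\eta+\sqrt2\,\eta^TR\eta\big).
\end{gathered}\tag{19}
$$
The form $V_2$ is bounded above and below by positive constant multiples of $\mu(|w|^2+|\eta|^2)$.

### 4.3 Reduced Differential Game

Problem (17) is the Riccati problem of the regular game
$$
\begin{gathered}
\dot\zeta=\mathcal A\zeta+\Theta\sigma+\bar A_2y_1+C_1v,\\
J_{\rm r}=(\zeta^TP\zeta)(t_1)+\int_0^{t_1}\big(\zeta^T\mathcal D\zeta+|\sigma|^2+|y_1|_\Lambda^2-|v|_G^2\big)dt,
\end{gathered}\tag{20}
$$
in which the minimizer chooses both $y_1$ and $\sigma$.

**Remark 2.** The reduced game of Glizer and Turetsky (2026) has $y_1$ as the only minimizing control and does not depend on $\varepsilon$. In (20) there is a second control, with gain $\Theta$. It represents oscillations of $y_2$ in phase with the fluctuations of $a$, which produce a net drift of $x$. For non-differentiable $a$ this gain can be unbounded as $\varepsilon\to0$.

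### 4.4 Justification of the Asymptotic Solution

By the definitions of $N$ and $\Pi$,
$$
x^TD_1x=\zeta^T\mathcal D\zeta+w^TR^4w+O(\delta e).\tag{21}
$$
Differentiating $V_2$ with the help of (16) and expanding $|\sigma|^2$, we obtain
$$
\dot V_2+w^TR^4w+|\nu_2|^2=|\sigma|^2+O(\delta e).\tag{22}
$$

We first show that the exact solution has the form (19) when it leaves the terminal layer.

**Lemma 4.3.** *The solution $K$ exists on $[t_1,t_f]$ and satisfies $\|K\|\le c$ there. Moreover, for all $z$,*
$$
|z^TK(t_1,\varepsilon)z-V(t_1,z)|\le c\sqrt\delta\,V(t_1,z).
$$

*Proof.* For $s\ge t_1$ we have $\|\mathcal W_s\|^2\le c(t_f-s)\le c\delta$. By Lemma 3.1, $K$ exists and is bounded on $[t_1,t_f]$, and
$$
z^TK(t_1,\varepsilon)z=(1+O(\delta))\min_uJ_{t_1}(u,0).
$$
We may therefore take $v=0$. Put $U=V_2+\varepsilon y_1^T\tilde\Lambda^{1/2}y_1$. By (16), (21) and (22),
$$
\dot U+q=\zeta^T\mathcal D\zeta+|\sigma|^2+|\nu_1+\tilde\Lambda^{1/2}y_1|^2+O(\delta e).\tag{23}
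$$

*Lower bound.* Take any $u$ and put $g(t)=\int_t^{t_f}q$. By (23) and Lemma 4.2,
$$
U(t_1)\le U(t)-g(t)+(1+c\delta)g(t_1),\qquad t\in[t_1,t_f].\tag{24}
$$
Let $g_k=g(t_1+k\mu)+\delta g(t_1)$ for $0\le k\le k_*=\lfloor\ln^2\mu\rfloor$. Since $U\le c\mu e$, Lemma 4.2 gives a constant $c_1$ and, for each $k<k_*$, a point $\tau_k\in[t_1+k\mu,t_1+(k+1)\mu]$ with
$$
U(\tau_k)\le c_1(g_k-g_{k+1}).
$$
Now $g_0\le(2/\mu)g_{k_*}$, while $(1+1/c_1)^{k_*}>2/\mu$ for small $\mu$. So $c_1(g_k-g_{k+1})\le g_{k+1}$ for some $k$. For this $k$, $U(\tau_k)\le g(\tau_k)+\delta g(t_1)$. Taking $t=\tau_k$ in (24), we obtain
$$
z^TK(t_1,\varepsilon)z\ge(1-c\delta)U(t_1,z)\quad\text{for all }z.\tag{25}
$$

*Upper bound on a subspace.* Suppose that $\Pi\zeta=0$ at $t_1$. Prescribe $y(\cdot)$, and thereby $u$, through
$$
\varepsilon\dot y_1=-\tilde\Lambda^{1/2}y_1,\qquad {\rm col}(\bar w,\eta)(t)=\Phi(t,t_1)\,{\rm col}(w,\eta)(t_1).
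$$
By (12) and (15), the function $\xi=\zeta-b\bar w$ satisfies $\dot\xi=A_1\xi+\bar A_2y_1$ and $\xi(t_1)=0$. Hence $|\xi|^2\le c\varepsilon^2|y_1(t_1)|^2\le c\varepsilon U(t_1)$.

Further, $\sigma=R^2N\xi$ and $\zeta^T\mathcal D\zeta=\xi^T\mathcal D\xi$. So (23) and Lemma 4.2 give $g(t_1)\le(1+c\delta)U(t_1)$. By (11),
$$
|z(t_f)|^2\le c\big(\varepsilon+\varepsilon^{-2}\exp(-c^{-1}\ln^2\mu)\big)U(t_1)\le c\varepsilon U(t_1).
$$
Therefore
$$
z^TK(t_1,\varepsilon)z\le(1+c\delta)U(t_1,z)\quad\text{if }\Pi\zeta=0.\tag{26}
$$

*Combining the bounds.* Write $z=z'+z''$ with $z'={\rm col}(\Pi\zeta,0)$. Then $U(z')=0$, $U(z'')=U(z)$, and (26) applies to $z''$. By (25), the form $Z(z)=z^TKz-(1-c\delta)U(z)$ is nonnegative. It satisfies $Z(z')=\zeta^TP\zeta$ and $Z(z'')\le2c\delta U(z)$. The Cauchy–Schwarz inequality for $Z$ gives
$$
z^TKz=(1+O(\sqrt\delta))(\zeta^TP\zeta+U).
$$
Finally, $|P\zeta|^2\le c\zeta^TP\zeta$. So replacing $y_1$ by $\rho$ in $U$ changes it by at most
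$$
c\varepsilon(|y_1||P\zeta|+|P\zeta|^2)\le c\mu(\zeta^TP\zeta+U).
$$
This proves the lemma. ∎

For $t<t_1$ define the feedbacks
$$
u_0=-\frac1\varepsilon\begin{bmatrix}\tilde\Lambda^{1/2}\rho\\ R^2w+\sqrt2R\eta+\Theta^TP\zeta\end{bmatrix},\qquad v_0=G^{-1}C_1^TP\zeta .\tag{27}
$$
For $t\ge t_1$ put $u_0=u^*$ and $v_0=v^*$. The next lemma is an approximate version of (5).

**Lemma 4.4.** *Let $P$ exist on $[s,t_1]$ with $\|P\|\le\kappa$. For an initial state $z$ and square integrable controls $u,v$, put*
$$
\Delta_u=\varepsilon^2\int_s^{t_f}|u-u_0|^2dt,\qquad \Delta_v=\int_s^{t_f}|v-v_0|_G^2dt .
$$
*Then*
$$
\big|J_s(u,v)-V(s,z)-\Delta_u+\Delta_v\big|\le c\sqrt\delta\,\big(V(s,z)+\Delta_u+\Delta_v\big).\tag{28}
$$

*Proof.* Since $Pb=0$, the term $by_2$ in (15) does not affect the derivative of $\zeta^TP\zeta$. On $[s,t_1]$, (15) and (17) give the exact identity
$$
\begin{aligned}
&\frac d{dt}(\zeta^TP\zeta)+\zeta^T\mathcal D\zeta+|\sigma|^2+|y_1|_\Lambda^2-|v|_G^2\\
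&\qquad=|\sigma+\Theta^TP\zeta|^2+|y_1+\Xi P\zeta|_\Lambda^2-|v-v_0|_G^2 .
\end{aligned}\tag{29}
$$
By Lemma 4.1, $\varepsilon\dot P=O(\delta^2)$ and $\varepsilon\dot\zeta=O(\mu\sqrt e)$. Hence $\varepsilon\dot\rho=\nu_1+O(\delta\sqrt e)$, and
$$
\frac d{dt}(\varepsilon\rho^T\tilde\Lambda^{1/2}\rho)+|y_1+\Xi P\zeta|_\Lambda^2+|\nu_1|^2=|\nu_1+\tilde\Lambda^{1/2}\rho|^2+O(\delta e).\tag{30}
$$
Add (22), (29) and (30), and use (21). The two remaining squares that contain $\nu$ on the right sum to $|\nu-\varepsilon u_0|^2$. Replacing $\nu$ by $\varepsilon u$ introduces an error of order $\mu(1+\|\Theta\|)e=O(\delta e)$. We obtain
$$
\dot V+z^TDz+\varepsilon^2|u|^2-|v|_G^2=\varepsilon^2|u-u_0|^2-|v-v_0|_G^2+O(\delta e).\tag{31}
$$

Since $0\le P\le\kappa I_n$, we have $|v_0|^2\le cV$. Thus (31) implies
$$
\dot V+q\le\varepsilon^2|u-u_0|^2+3|v-v_0|_G^2+cV+c\delta e .
$$
Integrate from $s$ and absorb the last term by Lemma 4.2, using $\mu|\eta(s)|^2\le cV(s,z)$. Gronwall's inequality gives
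$$
\max_{[s,t_1]}V+\int_s^{t_1}e\,dt\le c\big(V(s,z)+\Delta_u+\Delta_v\big).\tag{32}
$$
Now integrate (31) over $[s,t_1]$ and apply (5) on $[t_1,t_f]$. By Lemma 4.3, the left side of (28) is at most $c\sqrt\delta\,V(t_1,z(t_1))+c\delta\int_s^{t_1}e\,dt$. Estimate (32) completes the proof. ∎

**Theorem 4.5.** *Let A1 and A2 hold, and let $\delta$ be sufficiently small.*

*(i) If $P$ exists on $[0,t_1]$ with $\|P\|\le\kappa$, then the CCDG is solvable and*
$$
(1-c\sqrt\delta)K_0(t,\varepsilon)\le K(t,\varepsilon)\le(1+c\sqrt\delta)K_0(t,\varepsilon),\qquad t\in[0,t_1].\tag{33}
$$

*(ii) If the CCDG is solvable with $\|K\|\le\kappa$, then $P$ exists on $[0,t_1]$, $\|P\|\le2\kappa$, and (33) holds.*

*In particular, for a fixed game (1)–(2) satisfying A1, A2 and (8), estimate (33) holds for all small $\varepsilon$.*

*Proof.* (i) Take $c\sqrt\delta<1$ in (28). For all $u$ and $v$,
$$
J_s(u_0,v)\le(1+c\sqrt\delta)V(s,z),\qquad J_s(u,v_0)\ge(1-c\sqrt\delta)V(s,z).\tag{34}
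$$
If $K$ exists on $[s,t_f]$, then (5) gives $J_s(u^*,v_0)\le z^TK(s,\varepsilon)z\le J_s(u_0,v^*)$. This proves (33) at $t=s$. Hence $K$ cannot blow up in $[0,t_1]$.

(ii) By Lemma 4.3 we can choose $\kappa'>\max\{2\kappa,\|P(t_1)\|\}$ depending only on $\kappa$ and the dimensions. On any interval $[s,t_1]$ where $P$ exists and $\|P\|\le\kappa'$, the argument of (i) gives (33), with constants determined by $\kappa'$. Applying it to $z={\rm col}(x,0)$ gives $\|P\|\le2\kappa$ for small $\delta$. So $\|P\|$ never reaches $\kappa'$, and $P$ extends to $[0,t_1]$.

For fixed data satisfying (8), $K$ is uniformly bounded as $\varepsilon\to0$, because it is nonnegative and monotone in $\varepsilon$. Thus (ii) applies. ∎

## 5. Approximate-Saddle Point of the CCDG

The feedbacks $u_0,v_0$ are linear in $z$ with piecewise continuous gains, so they form an admissible pair.

**Theorem 5.1.** *Under the hypotheses of either part of Theorem 4.5, for every $z_0$,*
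$$
(1-c\sqrt\delta)J_\varepsilon^*\le J_v(v_0)\le J(u_0,v_0)\le J_u(u_0)\le(1+c\sqrt\delta)J_\varepsilon^* .
$$

*Proof.* The outer inequalities follow from (34) with $s=0$ and from (33). The inner ones follow from Definition 2.1. ∎

The reduced game also limits the speed at which the value can vanish.

**Corollary 5.2.** *Let a fixed game satisfy A1, A2 and (8), and let $x_0$ lie outside the range of $a(0)$. Then $\liminf_{\varepsilon\to0}\delta\mu^{-1}J_\varepsilon^*>0$. If, in addition, $A_2,D_1,\Lambda$ are Hölder continuous of order $H\in(0,1)$, then*
$$
\liminf_{\varepsilon\to0}\varepsilon^{-(1-H)/2}J_\varepsilon^*>0 .
$$

*Proof.* In (20) take $v=0$ and a unit initial vector $\zeta_0=\Pi(0)\zeta_0$. Let $h=\theta\mu/\delta$, where $\theta>0$ is a small constant. The matrices $\mathcal A,\Theta,\bar A_2,\dot\Pi$ are $O(\delta/\mu)$.

If $\int_0^h(|\sigma|^2+|y_1|^2)dt\le h$, then $|\Pi(t)\zeta(t)-\zeta_0|\le c\theta\le1/2$ on $[0,h]$, and the state cost is at least $h/c$. Otherwise the control cost is at least $h/c$. Together with (18), this gives $P(0)\ge(h/c)\,\Pi^T(0)\Pi(0)$.

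For the initial state $z_0$, the vector $\Pi(0)\zeta(0)$ tends to a nonzero limit. The first claim now follows from (33). In the Hölder case $\delta=O(\mu^H)$, which gives the second. ∎

## 6. Examples

We use the following elementary fact. If the coefficient matrices of a sequence of linear systems are bounded in $L^1$, and their primitives converge uniformly to the primitive of a constant matrix, then their transition matrices converge uniformly. Indeed, the solutions have uniformly bounded variation, so one may integrate by parts and apply Gronwall's inequality.

### 6.1 Fractional Brownian Coupling

Let $X(t)$, $t\ge0$, be an $n\times d$ matrix of independent fractional Brownian motions with Hurst index $H\in(0,1)$. Each entry starts at zero, and its increments have variance $|t-s|^{2H}$. Their spectral density is $c_H|\xi|^{-1-2H}$, where $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$ (Samorodnitsky and Taqqu, 1994, Section 7.2). The game is played separately for each path, which both players know in advance.

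**Theorem 6.1.** *Let A1 hold, with $D_1(t)>0$ and $\Lambda(t)>0$ for all $t$. Let $a=a_0+X$, where $a_0$ and all other data are deterministic. Assume that $a_0$ and $D_1$ are Lipschitz and that ${\rm rank}\,a_0(0)=d$. With all matrices evaluated at $t=0$, put*
$$
M=a_0^TD_1a_0,\qquad \mathcal D_0=D_1-D_1a_0M^{-1}a_0^TD_1,
$$
$$
\chi=\tfrac12\,\Gamma(2H+1)\sin\frac{\pi H}2\ {\rm tr}\,M^{-(1+H)/2}.
$$
*Then, almost surely, the CCDG is solvable for all small $\varepsilon$, and for every $z_0$*
$$
\lim_{\varepsilon\to0}\varepsilon^{-(1-H)/2}J_\varepsilon^*=\chi^{-1/2}\,x_0^T\mathcal D_0^{1/2}x_0 .\tag{35}
$$

*Proof.* Put $h=\mu^{1-H}$. The value is monotone in $\varepsilon$, so it suffices to prove (35) along $\mu_j=\exp(-\sqrt j)$, for which $\mu_{j+1}/\mu_j\to1$. All limits below are taken along this sequence. Constants in pathwise estimates may depend on the path.

*Step 1: a law of large numbers.* Let $k$ be either $I_d$ times the unit mass at $r=1$, or a $d\times d$ matrix measure with an exponentially decaying density. Put
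$$
Y_\mu(t)=\mu^{-H}\int_0^\infty\big(X(t+\mu r)-X(t)\big)\,k(dr).
$$
The process $\tau\mapsto Y_\mu(\mu\tau)$ is centered, Gaussian and stationary, and its law does not depend on $\mu$. Its covariance is $O((1+|\tau|)^{2H-2})$. This holds because increments over $[0,r]$ and $[\tau,\tau+r']$ have covariance $O(rr'\tau^{2H-2})$ when $r\le\tau/2$, and the remaining part of $k$ is exponentially small.

By Wick's formula, the average of $Y_\mu Y_\mu^T$ over an interval of length $L\ge\mu$ has variance $O((\mu/L)^\theta)$ for some $\theta>0$. Every positive power of $\mu_j$ is summable. By Chebyshev's inequality and the Borel–Cantelli lemma, these averages converge almost surely to $\mathbb E\,Y_\mu Y_\mu^T$. This holds simultaneously for all intervals $[0,S]$ and $[0,Sh]$ with rational $S>0$.

*Step 2: solvability.* Take the unit mass for $k$. By Step 1, the nonnegative matrix measures $Y_\mu Y_\mu^Tdt$ converge weakly to $d\cdot I_n\,dt$. Let $a^Tp\equiv0$ on an interval, with $p\in W^{1,2}$. Then
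$$
\big(a(t+\mu)-a(t)\big)^Tp(t)=-a^T(t+\mu)\big(p(t+\mu)-p(t)\big).
$$
On any smaller interval the right side has $L^2$ norm $O(\mu)$. Hence $\int|Y_\mu^Tp|^2dt=O(\mu^{2-2H})\to0$ there, and $p\equiv0$. So $a$ is irregular. By Theorem 3.4 and monotonicity, $K$ exists and is uniformly bounded for small $\varepsilon$.

Choose $t'\in(0,t_f]$ such that $a$ has rank $d$ on $[0,t']$. Apply Theorem 4.5(ii) on this interval, with the terminal matrix $K(t',\varepsilon)$. Since $\zeta(0)=x_0+O(\mu)$, we get
$$
J_\varepsilon^*=(1+o(1))\,x_0^TP(0)x_0+O(\mu).
$$
As $\mu=o(h)$, it remains to prove that $P(0)/h\to\chi^{-1/2}\mathcal D_0^{1/2}$.

*Step 3: the gain $\Theta$.* Let $\mathcal B_0$ be the matrix $\mathcal B$ with $R$ replaced by $M^{1/4}$. Now take for $k$ the measure whose density is the lower right block of $\exp(\mathcal B_0r)$.

Almost surely, $X$ grows at most linearly and is locally Hölder of every order $H'<H$. So $\|\mathcal B(s)-\mathcal B_0\|\le c(s+\mu)^{H'}$. For $t\le Sh$ and $t+\mu r\le t'$, variation of constants and (11) give
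$$
\|\Phi(t+\mu r,t)-\exp(\mathcal B_0r)\|\le ch^{H'}\exp(-r/c).
$$
The second block of (13) therefore yields
$$
\mu\Theta(t)=\mu^HY_\mu(t)+O(\mu+\mu^{H'}h^{H'}).
$$
Choose $H'$ with $H'(2-H)>H$. Then $h\Theta=Y_\mu+o(1)$ uniformly on $[0,Sh]$.

The Laplace transform of $k$ is $s(s^2I_d+\sqrt2sM^{1/4}+M^{1/2})^{-1}$, which vanishes at $s=0$. Since the rows of $X$ are independent,
$$
\mathbb E\,Y_\mu Y_\mu^T=c_H\int_{-\infty}^\infty|\xi|^{1-2H}\,{\rm tr}\,(\xi^4I_d+M)^{-1}d\xi\cdot I_n=\chi I_n .
$$
Here we used $\int_0^\infty\xi^{1-2H}(1+\xi^4)^{-1}d\xi=\pi/(4\cos(\pi H/2))$.

*Step 4: averaging the reduced equation.* In the time $\tau=t/h$, the graph $p=(P/h)\zeta$ is invariant under the system
$$
\zeta'=h\mathcal A\zeta-h^2\mathcal Sp,\qquad p'=-\mathcal D\zeta-h\mathcal A^Tp .\tag{36}
$$
By Steps 1 and 3, its coefficients are bounded in $L^1[0,S]$, and the primitive of $h^2\mathcal S$ tends to $\chi\tau I_n$. This convergence is uniform, because the primitive of $h^2\Theta\Theta^T$ is monotone.

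On $[0,Sh]$, $\mathcal D\to\mathcal D_0$ uniformly, and $N$ tends uniformly to a constant. Moreover, by (12),
$$
\int_0^t\Theta R^2ds=b(0)-b(t)+O(h)\to0
$$
uniformly there. So the primitive of $h\mathcal A$ tends uniformly to zero. The transition matrices of (36) therefore converge, on bounded intervals, to those of
$$
\zeta'=-\chi p,\qquad p'=-\mathcal D_0\zeta .\tag{37}
$$

Let $\mathcal L$ be any limit point of the graphs of $P(0)/h$ among the $n$-dimensional subspaces of $\mathbb R^{2n}$. By (18), each solution of (37) that starts in $\mathcal L$ satisfies
$$
a_0^T(0)p(0)=0,\qquad \zeta^T(\tau)p(\tau)\ge0\quad\text{for all }\tau\ge0 .
$$
Diagonalize $\mathcal D_0$ in an orthonormal basis. Its kernel is the range of $a_0(0)$, so the kernel components of $p$ vanish identically. The components belonging to an eigenvalue $\lambda>0$ have the form
$$
\zeta_\lambda=\alpha f^{-1}+\beta f,\qquad p_\lambda=\sqrt{\lambda/\chi}\,(\alpha f^{-1}-\beta f),\qquad f=\exp(\sqrt{\chi\lambda}\,\tau).
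$$
If any $\beta$ were nonzero, $\zeta^Tp$ would tend to $-\infty$. So $\mathcal L$ is contained in the graph of $\chi^{-1/2}\mathcal D_0^{1/2}$, and by dimension it equals this graph. This proves the convergence of $P(0)/h$, and hence (35). ∎

For instance, take Brownian motion with $d=1$, $D_1=I_n$ and $a_0={\rm col}(1,0,\dots,0)$. Then, almost surely,
$$
J_\varepsilon^*=2^{3/4}\,\varepsilon^{1/4}\,(x_{0,2}^2+\dots+x_{0,n}^2)+o(\varepsilon^{1/4}).
$$
The leading term does not depend on the horizon, the terminal cost or the maximizer's data.

### 6.2 Vibrating Coupling

Theorem 4.5 is uniform in the data, so it also covers smooth coefficients that depend on $\varepsilon$. Consider the game
$$
\dot x_1=y,\qquad \dot x_2=\alpha\sqrt\varepsilon\,\sin(t/\sqrt\varepsilon)\,y+v,\qquad \dot y=u,
$$
$$
J=\int_0^{t_f}\big(x_1^2+x_2^2+\varepsilon^2u^2-v^2\big)dt .
$$
For $\alpha=0$, the $x_2$-entry of $K$ is $\tan(t_f-t)$. If $t_f\ge\pi/2$, the game is then unsolvable for every $\varepsilon$.

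Now fix $\alpha>2$. Here $A_1=0$, $R=1+O(\varepsilon)$ and $\delta\to0$. By (13), $\Theta={\rm col}(0,\vartheta)$, where on $[0,t_1]$ the function $\vartheta$ differs by $o(1)$ from a sinusoid of frequency $1/\mu$ and amplitude $\alpha/\sqrt2$. Hence $\mathcal A$, $\mathcal S$ and $\mathcal D$ are bounded, and their primitives converge uniformly to those of
$$
0,\qquad {\rm diag}(0,\beta^2),\qquad {\rm diag}(0,1),\qquad\text{where }\beta=\sqrt{\alpha^2/4-1}.
$$
Since $F=0$, (6) gives $P(t_1)\to0$. The averaged Riccati equation has the global solution ${\rm diag}\big(0,\beta^{-1}\tanh\beta(t_f-t)\big)$. The transition matrices of the associated Hamiltonian systems converge, so $P$ exists on $[0,t_1]$ for small $\varepsilon$ and converges uniformly to this solution.

By Theorem 4.5(i), for each fixed $t_f$ the game is solvable for small $\varepsilon$, and
$$
\lim_{\varepsilon\to0}J_\varepsilon^*=\beta^{-1}\tanh(\beta t_f)\,x_{0,2}^2 .
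$$
Thus a vibration of amplitude $O(\sqrt\varepsilon)$ in one coefficient makes an unsolvable game solvable.

## 7. Conclusions

For the cheap control game with continuous coefficients, solvability at small $\varepsilon$ and the limit of the value were characterized without structural assumptions. When a fast coordinate is unpenalized, the outcome depends on the regularity of its coupling to the slow state, and for a generic continuous coupling the limit is zero.

For a coupling of full column rank and positive definite remaining state weights, the game was reduced to a regular one with an additional minimizing control, whose gain is generated by the filter (12). The reduction gives the value and an approximate saddle point with relative error $O(\sqrt\delta)$. It also yields the exact leading term (35) for fractional Brownian couplings.

We do not claim that the bound $O(\sqrt\delta)$ is sharp. For rank-deficient couplings, including the case $a\equiv0$ of Glizer and Turetsky (2026), and for singular $D_1$, only the results of Section 3 are established here.
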